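# Optimal On-Line Algorithms for Order-Preserving Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of jobs, each with its own latest starting time, is to be distributed among identical machines that run their jobs in the order of the sequence. Our main result is that if this can be done with $m$ machines, then the on-line Best Fit rule does it with at most $2m-1$. For every $m$, no on-line algorithm has a better guarantee, even if it is randomized and knows $m$. The best previous approximation ratio, even off-line, was $O(\log n)$ for $n$ jobs. More generally, if the latest starting times are multiplied by $c>0$, then Best Fit needs at most $m+\lceil m/c\rceil-1$ machines. This is optimal among deterministic on-line algorithms whenever $c$ or $1/c$ is an integer. With no extra machines, Best Fit can ensure that no job is late by more than its own processing time. We also show that First Fit, which had been suggested to be a 2-approximation, has an unbounded ratio.

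## 1 Introduction

Suppose that customers take numbered tickets and are sent to one of several counters, each of which calls its own customers in ticket order. Every customer has a known service time and has been promised that service will begin by a certain hour. The promises need not agree with the tickets: the holder of a late ticket may have been promised a very short wait, and some counter must then be kept almost free for that customer. How many counters are needed, and how should a customer be directed when the later ones have not yet been seen?

When all promises are equal, this is the decision version of the min-max starting time problem. Epstein and Tassa [5] gave a polynomial time approximation scheme for that problem, with techniques designed for sequences of jobs as opposed to sets. Minimizing the number of machines under equal promises is essentially ordered open-end bin packing [14]. When the promised *completion* times are equal, the order is immaterial and we get ordinary bin packing. Individual promises give the general feasibility question for order-preserving schedules, and every min-max objective with non-decreasing job costs reduces to it.

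Berger, Rouhani and Schröder [2] studied the general problem under the name *fixed order scheduling with deadlines*. They proved that First Fit is optimal for unit jobs, and that it is a 2-approximation for several monotone orders and when three machines suffice. For arbitrary instances they obtained an $O(\log n)$-approximation from set cover. They suggested that First Fit is always within a factor of 2, and asked whether other algorithms give better bounds. We know of no earlier constant-factor approximation.

The on-line min-max starting time problem is due to Epstein and van Stee [4]. They showed that Graham's least-loaded rule [7] with $2m-1$ machines matches the optimal maximal starting time on $m$ machines, and that no on-line algorithm does so with $2m-2$. Neither statement settles the case of individual deadlines. The least-loaded rule may occupy all machines just before an urgent job arrives, and their lower bound concerns algorithms that are told no deadlines. The sum of completion times under an ordering constraint was considered in [11]. Bosman et al. [3] gave a constant-factor approximation for its weighted version.

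In this paper we analyze the rule that gives each job to the *most* loaded machine on which it starts early enough. This is the natural extension of Best Fit from bin packing [8]. For any sequence that is feasible on $m$ machines we prove the following.

1. Best Fit meets all deadlines with at most $2m-1$ machines. No on-line algorithm, deterministic or randomized, has a better guarantee (Theorems 1 and 3).
2. If the latest starting times are multiplied by $c>0$, then $m+\lceil m/c\rceil-1$ machines suffice. This is optimal for deterministic on-line algorithms when $c$ or $1/c$ is an integer (Theorems 1 and 4).
3. If each job may be late by its own processing time, then $m$ machines suffice. For $m\ge2$, no smaller multiple of the processing time can be guaranteed on-line (Theorems 2 and 5).

In contrast, First Fit may need $m(1+\frac12\log_2m)$ machines when $m$ is a power of two (Theorem 6). Off-line, we derive a 2-approximation for the order-preserving maximal weighted completion time. We also obtain algorithms for general non-decreasing job costs that use a constant factor more machines (Theorems 7 and 8).

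The analysis compares, for all $t$ at once, the work that the algorithm performs before time $t$ with the work that a reference schedule performs before a multiple of $t$. This is a form of majorization [10]. Best Fit suits it because each step can endanger the comparison only on an interval that contains no machine load in its interior. On that interval the algorithm's work is an affine function of $t$.

We now fix the terminology. Job $j$, $1\le j\le n$, has a processing time $p_j>0$ and a *starting deadline* $s_j\ge0$. Its *completion deadline* is $d_j=s_j+p_j$. Under an assignment $A$ of jobs to machines, job $j$ starts at time
$$S_j=\sum_{i<j,\ A(i)=A(j)}p_i .$$
The assignment is *feasible* if $S_j\le s_j$ for all $j$. We let OPT denote the least number of machines in a feasible assignment. An on-line algorithm must assign each job irrevocably before it sees the next one.

A set $Q$ of jobs is feasible if it can run on one machine, that is, if $\sum_{i\in Q,\,i<j}p_i\le s_j$ for all $j\in Q$. A *fractional assignment* gives weights $x_Q\ge0$ to the feasible sets so that
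$$\sum_{Q\ni j}x_Q=1,\qquad 1\le j\le n. \tag{1}$$
Its *size* is $\sum_Qx_Q$. The least size, denoted LP, is the value of the configuration linear program [6]. Clearly $\mathrm{LP}\le\mathrm{OPT}$. Subsets of feasible sets are feasible, so LP is unchanged if equality in (1) is replaced by $\ge$.

Section 2 contains the upper bounds, Section 3 the lower bounds, and Section 4 the off-line consequences.

## 2 The Best Fit Algorithm

The algorithm has an unlimited supply of initially empty machines. We use the following notation.

1. $\theta_j\ge0$ is the *threshold* of job $j$, the latest starting time that the algorithm allows it.
2. $L_k^j$ is the load of machine $k$ after the first $j$ jobs have been assigned.
3. $F_j(t)=\sum_k\min\{L_k^j,t\}$, for $t\ge0$, is the work on these jobs that is performed before time $t$.
4. $\ell_j(Q)=\sum_{i\in Q,\,i\le j}p_i$ for a set $Q$ of jobs.

**The algorithm.** For $j=1,\dots,n$, assign job $j$ to a machine of largest load among those whose load is at most $\theta_j$.

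An empty machine always qualifies, so $S_j\le\theta_j$ for all $j$. If the loads are kept in a balanced search tree, the algorithm performs $O(n\log n)$ operations.

**The effect of one step.** Let $a\le\theta_j$ be the load of the machine chosen for job $j$. Then
$$F_j(t)=F_{j-1}(t)+y(t),\qquad 
y(t)=\begin{cases}0,&t\le a,\\ \min\{p_j,\,t-a\},&t\ge a.\end{cases} \tag{2}$$
Before this step no load lies in $(a,\theta_j]$. Hence
$$F_{j-1}\ \text{ is affine on }\ [a,\theta_j]. \tag{3}$$

**Comparison with a fractional assignment.**

**Proposition 1.** *Let $c>0$, $\kappa=1+1/c$ and $\theta_j=cs_j$. Let $x$ be a fractional assignment, and put*
$$G_j(t)=\sum_Qx_Q\min\{\ell_j(Q),\kappa t\}.$$
*Then $F_j(t)\le G_j(t)$ for all $0\le j\le n$ and $t\ge0$.*

*Proof.* Both functions vanish for $j=0$. Assume the claim for $j-1$, write $p=p_j$ and $\theta=\theta_j$, and let $a$ and $y$ be as in (2). Put $b_Q=\ell_{j-1}(Q)$. Since the sets $Q$ are feasible,
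$$b_Q\le s_j=\theta/c\qquad\text{whenever } j\in Q. \tag{4}$$

*Case $t\le a$.* Here $F_j(t)=F_{j-1}(t)\le G_{j-1}(t)\le G_j(t)$.

*Case $t\ge\theta$.* If $j\in Q$, then (4) gives $\kappa t-b_Q\ge t$. Thus $\min\{\ell_j(Q),\kappa t\}$ exceeds $\min\{b_Q,\kappa t\}$ by at least $\min\{p,t\}\ge y(t)$. By (1), $G_j(t)\ge G_{j-1}(t)+y(t)\ge F_j(t)$.

*Case $a<t<\theta$.* Write $t=(1-\lambda)a+\lambda\theta$ with $0<\lambda<1$, and define
$$g_Q=(1-\lambda)\min\{b_Q,\kappa a\}+\lambda\min\{b_Q,\kappa\theta\}.$$
By (3) and the induction hypothesis at $a$ and at $\theta$,
$$F_{j-1}(t)=(1-\lambda)F_{j-1}(a)+\lambda F_{j-1}(\theta)\le\sum_Qx_Qg_Q .$$
In view of (1) and (2), this gives
$$F_j(t)\le\sum_{Q\not\ni j}x_Qg_Q+\sum_{Q\ni j}x_Q\bigl(g_Q+y(t)\bigr). \tag{5}$$

For every $Q$ we have $g_Q\le\min\{b_Q,\kappa t\}$. If $j\notin Q$, the right-hand side equals $\min\{\ell_j(Q),\kappa t\}$.

Now let $j\in Q$. On the one hand, $g_Q+y(t)\le b_Q+p=\ell_j(Q)$. On the other hand, $y(t)\le t-a=\lambda(\theta-a)\le\lambda\theta$, so (4) yields
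$$g_Q+y(t)\le(1-\lambda)\kappa a+\lambda\theta/c+\lambda\theta=\kappa t .$$

Hence the coefficient of each $x_Q$ in (5) is at most $\min\{\ell_j(Q),\kappa t\}$, and $F_j(t)\le G_j(t)$. ∎

**Comparison without extra machines.** To avoid extra machines we need the same comparison with $\kappa=1$. The estimate in the last case above then fails. We replace it by the fact that the slopes are integers when the reference is an ordinary assignment.

**Proposition 2.** *Let $\theta_j=d_j$. Let $Q_1,\dots,Q_m$ be a partition of the jobs into feasible sets, and put*
$$H_j(t)=\sum_{k=1}^m\min\{\ell_j(Q_k),t\}.$$
*Then $F_j(t)\le H_j(t)$ for all $0\le j\le n$ and $t\ge0$.*

*Proof.* We again use induction, with $a$ and $y$ as in (2). Let $D=H_j-F_j$. This function is continuous and piecewise linear, and its slopes are integers.

For $t\le a$ we have $y(t)=0$, so $D(t)\ge0$. The reference assignment completes job $j$ by time $d_j$. For $t\ge d_j$ we therefore have $H_j(t)=H_{j-1}(t)+p_j$, and again $D(t)\ge0$.

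On $[a,d_j]$ write $D=(H_j-F_{j-1})-y$. The first term is concave by (3), and the slope of $y$ is 0 or 1. Consequently,
$$D'(v)\le D'(u)+1 \tag{6}$$
for any two points $a<u<v<d_j$ that are not breakpoints of these functions.

Suppose that $D(t)<0$ for some $t\in(a,d_j)$. Since $D(a)\ge0$ and $D(d_j)\ge0$, there are such points $u<t<v$ with $D'(u)<0<D'(v)$. By integrality, $D'(v)\ge D'(u)+2$. This contradicts (6). ∎

**Performance estimates.**

**Theorem 1.** *For every $c>0$, Best Fit with thresholds $cs_j$ uses fewer than $(1+1/c)\,\mathrm{LP}$ machines. Hence, on a sequence that is feasible on $m$ machines, it uses at most $m+\lceil m/c\rceil-1$. In particular, for $c=1$ it finds a feasible assignment with at most $2\,\mathrm{OPT}-1$ machines.*

*Proof.* Take a fractional assignment of size $M=\mathrm{LP}$. Suppose that the algorithm uses $k$ machines, and that job $j$ opens the last of them. At that moment the $k-1$ nonempty machines all have loads larger than $cs_j$. Choose $t>cs_j$ that exceeds none of these loads.

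The sets containing $j$ have total weight 1 and satisfy $\ell_{j-1}(Q)\le s_j<t/c$. By Proposition 1,
$$(k-1)t=F_{j-1}(t)\le G_{j-1}(t)<(M-1)\kappa t+t/c=(\kappa M-1)t .$$
Thus $k<\kappa M$. The other statements follow since $M\le\mathrm{OPT}$ and $k$ is an integer. ∎

*Remark.* It follows that the integrality gap of the configuration program is exactly 2. Theorem 1 gives $\mathrm{OPT}<2\,\mathrm{LP}$, while $n\ge2$ unit jobs with $s_j=n-2$ have $\mathrm{OPT}=2$ and $\mathrm{LP}=n/(n-1)$.

**Theorem 2.** *Best Fit with thresholds $d_j$ uses at most OPT machines, and it completes every job $j$ by time $d_j+p_j\le2d_j$.*

*Proof.* Suppose that it uses $k$ machines, and let $t>0$ be smaller than all processing times. Proposition 2 with $m=\mathrm{OPT}$ gives $kt=F_n(t)\le H_n(t)\le mt$. The bound on the completion times follows from $S_j\le d_j$. ∎

## 3 Lower Bounds

In Theorems 3–5 the algorithm is told $m$ in advance and is promised that the sequence is feasible on $m$ machines.

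**Meeting all deadlines.** We offer jobs of rapidly growing sizes while a certain machine has room for just one more job. To use that room well, the algorithm has to guess which job will be the last. The sizes come from nested ranges, a familiar device in lower bounds for on-line bin packing (see, e.g., [1]).

**Theorem 3.** *Let $m\ge1$ and $\varepsilon>0$. For every randomized on-line algorithm that always produces a feasible assignment, there is a sequence, feasible on $m$ machines, on which it uses at least $2m-1-\varepsilon$ machines in expectation. In particular, a deterministic algorithm can be forced to use $2m-1$.*

*Proof.* We may assume that $q=m-1\ge1$. Fix an integer $N\ge q/\varepsilon$, and draw $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,N\}$.

*The sequence.* Put $E_0=0$, and for $1\le r\le q$ let
$$u_r=(N+1)^{q-r},\qquad E_r=E_{r-1}+(i_r-1)u_r,\qquad X_r=2^{E_{r-1}+Nu_r},\qquad Y_r=2^{E_r+u_r}.$$
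Round $r$ consists of a *base job* of size $X_r$, followed by *probes* of sizes $2^{E_{r-1}+iu_r}$ for $i=1,\dots,i_r$. All jobs of the round have starting deadline $X_r$. The last probe has size $Y_r$, and we call the other probes *early*. After round $q$ comes a *closing job* of size 1. Its starting deadline $Z$ is the total size of all early probes.

The exponents of the early probes of round $r$ lie in $(E_{r-1},E_r]$. So the early probes form an increasing sequence of powers of two, and $Z<2^{E_q+1}=Y_q$. Since $i_r\le N$ and $Nu_{r+1}<u_r$, we get
$$X_1\ge Y_1>X_2\ge Y_2>\dots>X_q\ge Y_q>Z. \tag{7}$$

*A feasible assignment.* Machine $r\le q$ takes the base job and the last probe of round $r$. Machine $m$ takes all early probes and the closing job. An early probe of round $r$ starts at a time smaller than its own size, which is at most $X_r$. The closing job starts at $Z$.

*The algorithm's assignment.* Consider the $2q+1$ jobs that are base jobs, last probes or the closing job. By (7), a machine that receives the base job or the last probe of a round receives no job after that round. So two of these $2q+1$ jobs can share a machine only if they belong to the same round.

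Fix the algorithm's random bits and $i_1,\dots,i_{r-1}$, and present all $N$ possible probes of round $r$. The machine of the base job takes at most one of them, since its load then exceeds $X_r$. The actual round is a prefix of this one. Hence its last probe joins its base job with probability at most $1/N$.

The expected number of machines is therefore at least $2q+1-q/N\ge2m-1-\varepsilon$. The same bound holds for some fixed choice of $i_1,\dots,i_q$. ∎

**Trading time for machines.**

**Theorem 4.** *Suppose that $c$ or $1/c$ is a positive integer, and let $m\ge1$. Every deterministic on-line algorithm that guarantees $S_j\le cs_j$ uses at least $K(m)=m+\lceil m/c\rceil-1$ machines on some sequence that is feasible on $m$ machines.*

*Proof.* Write $c=a/b$, where $a$ and $b$ are positive integers and one of them equals 1. Note that
$$K(m)\le K(m-1)+b+1\quad(m>1),\qquad K(m)=K(m-a)+a+b\quad(m>a). \tag{8}$$

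We prove the following statement by induction on $m$.

> For every $T>0$ there is $h=h(m,T)>0$ with this property. Let the adversary have $m-1$ empty machines and one *spare* machine of load at most $h$. Whatever the current loads of the algorithm, the adversary can present jobs with $cs_j<T$ that it can schedule feasibly, and that the algorithm spreads over at least $K(m)$ machines.

If $b=1$ and $m\le a$, then $K(m)=m$. In this case take $h<T/c$, and present $m$ jobs of size $T$ with starting deadline $h$.

In all other cases choose $X>0$ with $2caX<T$. Put $w=X/R$, where the integer $R$ is so large that $(b^2+1)w\le X$ and, if $m>a$, also $(b^2+1)w\le h(m-a,cX)$. Set $h=w$ and $N=aR+b^2$.

Present a batch of $N$ jobs of size $w$, the $i$th of which has starting deadline $iw$. We have $cNw\le2caX<T$, and the whole batch can run on the spare machine.

Suppose that the algorithm places the batch within a set of $b$ machines. No machine can take more than $cN+1$ of these jobs. Since $b=1$ or $c=1/b$, each of the $b$ machines takes at least
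$$N-(b-1)(cN+1)=N/b-(b-1)>(N-b^2)/b=cR$$
of them. Thus there are two possibilities:

- (i) the batch occupies at least $b+1$ machines;
- (ii) it occupies exactly $b$ machines, each of which now has load larger than $cX$.

This settles the remaining base case $m=a=1$, where $K(1)=b$. Now let $m>a$.

In case (i) the adversary runs the batch on its spare machine. It applies the induction hypothesis to its other $m-1$ machines, with $w$ in place of $T$. The machines occupied by the batch have loads at least $w$ and receive no further job. The total is at least $b+1+K(m-1)$.

In case (ii) the adversary runs the first $b^2$ jobs on the spare machine, whose load becomes at most $(b^2+1)w$. It divides the other jobs evenly among $a$ empty machines, giving each load $X$. It then presents $a$ jobs of size $2cX$ with starting deadline $X$, and runs one on each of these machines.

The algorithm must put these $a$ jobs on $a$ distinct further machines. It now has $a+b$ machines with loads larger than $cX$. The adversary applies the induction hypothesis to its remaining $m-a$ machines, including the spare one, with $cX$ in place of $T$. The total is at least $a+b+K(m-a)$.

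In both cases (8) completes the induction. ∎

**No extra machines.**

**Theorem 5.** *Let $m\ge2$, and consider sequences that are feasible on $m$ machines. An on-line algorithm with $m$ machines can guarantee neither that $S_j\le s_j+\gamma p_j$ for all $j$, where $0\le\gamma<1$, nor that $S_j+p_j\le\rho d_j$ for all $j$, where $\rho<2m/(m+1)$.*

*Proof.* We write jobs as pairs $(p,s)$.

For the first claim choose $0<\delta<1$ with $\gamma(1+\delta)<1$. Present $m-2$ jobs $(3,0)$. They occupy distinct machines, and these machines can take none of the jobs that follow. Next present two jobs $(1,1)$.

- If the algorithm separates them, present $(1,0)$. It cannot start before time 1.
- Otherwise the two remaining loads are 2 and 0. Present $(1+\delta,1)$, which must go to the empty machine, and then $(\delta,1)$. The latter cannot start before time $1+\delta$.

In either case the last job violates the guarantee, while the opposite decision on the two unit jobs leads to a feasible assignment.

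For the second claim present $m$ jobs $(1,m-1)$.

- If the algorithm uses more than one machine for them, present $m-1$ jobs $(1,0)$. One of these completes at time 2 or later, although its completion deadline is 1. Putting the first $m$ jobs together would have been feasible.
- Otherwise present $m$ jobs $(m,1)$. One of these completes at time $2m$ or later, although its completion deadline is $m+1$. Putting the first $m$ jobs on distinct machines would have been feasible. ∎

**First Fit.** This rule assigns job $j$ to the machine of lowest index whose load is at most $s_j$. The next theorem shows that its ratio is unbounded, and exceeds 2 already for $m=8$.

**Theorem 6.** *For $m=2^r$ there is a sequence $I_r$, feasible on $m$ machines, on which First Fit uses $m(1+r/2)$ machines.*

*Proof.* All data will be integers. For a sequence $I$ and a positive integer $\lambda$, let $I[\lambda]$ be obtained by replacing each job $(p,s)$ with $(\lambda p,\lambda s+\lambda-1)$. For integers $L$ and $0\le e<\lambda$, the inequality $e+\lambda L\le\lambda s+\lambda-1$ is equivalent to $L\le s$. So on machines with integer initial loads below $\lambda$, the sequence $I[\lambda]$ has the same feasible assignments, and the same First Fit assignment, as $I$ has on empty machines.

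Let $I_0$ be the single job $(1,0)$. Suppose that First Fit uses $f$ machines on $I_r$, and let $m=2^r$. Let $\lambda$ exceed the total size of $I_r$, and let $\mu\ge\lambda$ exceed all starting deadlines in $I_r[\lambda]$. The sequence $I_{r+1}$ has four parts.

1. $I_r$. First Fit opens machines $1,\dots,f$.
2. $m$ jobs $(\mu,0)$. First Fit opens $m$ more machines.
3. $I_r[\mu+1]$. All loads are at most $\mu$ beforehand, so First Fit uses machines $1,\dots,f$ again. Now all $f+m$ loads are at least $\mu$.
4. $I_r[\lambda]$. None of these machines qualifies, so First Fit opens $f$ new ones.

A feasible assignment runs parts 1 and 4 on $m$ machines, and parts 2 and 3 on $m$ others. The First Fit count satisfies $f_0=1$ and $f_{r+1}=2f_r+2^r$. Hence $f_r=2^r(1+r/2)$. ∎

## 4 Off-Line Approximation

In this section $m$ is given and the processing times are integers with sum $P$. Starting job $j$ at time $S$ costs $f_j(S)$. The functions $f_j$ are non-decreasing, take non-negative integer values on $\{0,\dots,P\}$, and can be evaluated in polynomial time. Deciding whether cost zero is attainable includes bin packing. So for general costs no finite ratio is possible without extra machines, unless $\mathsf{P}=\mathsf{NP}$.

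**Min-max objectives.**

**Theorem 7.** *Let $T^*$ be the least value of $\max_jf_j(S_j)$ on $m$ machines. In polynomial time one can find:*

1. *an assignment of value at most $T^*$ on $2m-1$ machines;*
2. *if $f_j(S)=w_jS$, an assignment of value at most $\frac{m}{k-m+1}\,T^*$ on any given number $k\ge m$ of machines;*
3. *if $f_j(S)=w_j(S+p_j)$, an assignment of value at most $2T^*$ on $m$ machines.*

*Proof.* We test an integer $T$ as follows. If $f_j(0)>T$ for some $j$, reject. Otherwise let $s_j$ be the largest integer in $[0,P]$ with $f_j(s_j)\le T$. Run Best Fit with thresholds $s_j$, $\frac{m}{k-m+1}s_j$ or $s_j+p_j$, respectively. Accept if it stays within the allowed number of machines.

By Theorems 1 and 2, every $T\ge T^*$ is accepted. Bisection between $-1$ and $\max_jf_j(P)$ finds an accepted $T$ such that $T-1$ is rejected, and therefore $T\le T^*$. The assignment found for this $T$ has value at most $T$, $\frac{m}{k-m+1}T$ or $2T$, respectively. ∎

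**Min-sum objectives.** Because Theorem 1 holds against fractional assignments, Best Fit can serve as a rounding procedure. We combine it with a standard rounding of loads, in the spirit of [13], and with the filtering or $\alpha$-point technique [9, 12]. The result applies, for example, to total weighted tardiness.

**Theorem 8.** *Let $C^*$ be the least value of $\sum_jf_j(S_j)$ on $m$ machines. For rational $0<\alpha<1$ and $0<\varepsilon\le1$, one can find an assignment of cost at most $C^*/(1-\alpha)$ on fewer than $(2+\varepsilon)m/\alpha$ machines. The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $B=\lceil\log_2(n/\varepsilon)\rceil+2$. Let $\Omega$ consist of the integers in $[0,P]$ with at most $B$ significant binary digits, and let $[z]$ denote $z$ rounded down to $\Omega$. The set $\Omega$ has polynomial size, and $z\le(1+\frac{\varepsilon}{2n})[z]$ for all integers $0\le z\le P$.

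Form a layered graph with vertices $(j,z)$, where $0\le j\le n$ and $z\in\Omega$. From $(j-1,z)$ there is an edge of cost 0 to $(j,z)$. If $z+p_j\le P$, there is also an edge to $(j,[z+p_j])$, which *takes job $j$ at label $z$* and costs $f_j(z)$.

A path from $(0,0)$ to the last layer describes a set of jobs on one machine. A job taken at label $z$ actually starts between $z$ and $(1+\frac{\varepsilon}{2n})^nz\le(1+\varepsilon)z$.

By linear programming, find a cheapest flow of value $m$ from $(0,0)$ to the last layer in which each job is taken by exactly one unit of flow. An optimal assignment gives such a flow, so the cost is at most $C^*$.

Let $z_j$ be the least label such that at least $\alpha$ units of flow take job $j$ at labels up to $z_j$. At least $1-\alpha$ units take it at labels $z_j$ or larger. Hence
$$\sum_jf_j(z_j)\le C^*/(1-\alpha).$$

Decompose the flow into paths. From the set of each path, delete every job $j$ taken at a label above $z_j$, and then divide the path weights by $\alpha$. The resulting sets are feasible for the starting deadlines $s_j=(1+\varepsilon)z_j$, and they cover every job with weight at least 1. Thus $\mathrm{LP}\le m/\alpha$ for these deadlines.

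By Theorem 1 with $c=1/(1+\varepsilon)$, Best Fit starts every job $j$ by time $z_j$ and uses fewer than $(2+\varepsilon)m/\alpha$ machines. ∎

## 5 Concluding Remarks

Theorems 1 and 3 determine, for every $m$, how many machines are needed on-line to meet arbitrary deadlines under an ordering constraint. Off-line, the best polynomial time ratio lies between $3/2$, which is inherited from bin packing unless $\mathsf{P}=\mathsf{NP}$, and 2. By the remark after Theorem 1, a ratio below 2 requires a stronger lower bound on OPT than the configuration program.

We have not determined the optimal on-line trade-off when neither $c$ nor $1/c$ is an integer. For the weighted min-max starting time problem on exactly $m$ machines, Theorem 7 gives only the ratio $m$. We do not know whether a constant ratio is possible there, whereas the unweighted problem has an approximation scheme [5].
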